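# The Sharp Entrywise Error of CUR Approximation with an Oversampled Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cross approximation from $r$ rows and $r$ columns can miss the best rank-$r$ approximation by a factor of order $r^2$ in the maximum norm. The known remedy is to read more complete rows and columns. Palkar and Babaee proposed a cheaper kind of oversampling, which reads only the $m\times m$ block where the additional rows and columns meet. We ask how much of the factor this block removes. If indices may be repeated, which costs no entries, we prove that the worst-case factor for the best choice of indices has exact order $r+r^2/(m+1)$. Thus $m^2$ extra entries attain, up to a constant, the bound that Osinsky and Zamarashkin obtain from $m$ extra rows and columns. For $m=4r$ the factor is at most $20r+1$. Without repetition it is at least $r^{3/2}/2$, even if the block is the whole matrix. In low-rank time integration, where indices are chosen from the previous solution, a block of side $4r$ lowers the leading-order factor from $r^2$ to $r^{3/2}$, and this order is optimal.

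## 1. Introduction

Low-rank approximations of discretized fields often have to be built from few entries, because each entry is expensive to evaluate. One then wants error bounds that hold at every grid point and for every parameter sample, and that survive mesh refinement. The natural measure is the maximum (Chebyshev) norm $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. For $A\in\mathbb R^{n_1\times n_2}$, the benchmark is

$$\delta_r(A)=\min\{\|A-L\|_{\max}:\ \operatorname{rank}L\le r\}.$$

### 1.1 CUR Decompositions

Let $C=A(:,\mathbf s)$ and $R=A(\mathbf p,:)$ consist of $r$ columns and $r$ rows. If their intersection has maximal volume, then

$$\|A-C\,A(\mathbf p,\mathbf s)^{-1}R\|_{\max}\le (r+1)^2\,\delta_r(A),\tag{1}$$

as shown by Schneider [2] and by Goreinov and Tyrtyshnikov [3]. Ullrich [4] recently replaced $\delta_r$ in (1) by the smaller Hilbert number $h_r$. He also gave matrices on which every rank-$r$ cross loses a factor $r^2-1$ against $\delta_r$.

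Oversampling improves the factor. Osinsky and Zamarashkin [5] use $r+m$ complete rows and columns and obtain

$$\frac{(r+m+1)^2}{m+1}\,\delta_r(A),\tag{2}$$

which also holds with $h_r$ [4]. The price is about $m(n_1+n_2)$ additional entries.

The scheme CUR-CR-OS of Palkar and Babaee [1] keeps $r$ complete rows and columns and fits the core by least squares on an enlarged intersection. Its additional cost is $m^2$ entries. The analysis in [1] is in the spectral norm, and its constants depend on the mesh. For example, if an orthonormal basis of $C$ has rows of equal length, the row indicator used there is at least $\sqrt{n_1/(r+m)}$. Wang, Zhang and Zhang [6] proved Frobenius-norm guarantees for a randomized core of the same type. Oversampling by complete rows is analyzed in [7, 8]. None of these results says whether a small block can improve (1).

### 1.2 Dynamical Low-Rank Approximation

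Dynamical low-rank approximation [9] evolves a matrix differential equation on the manifold of rank-$r$ matrices. Cross-based integrators [1, 10] evaluate the right-hand side only at indices chosen from the previous solution. For small steps and no oversampling, they reduce to an interpolatory projection onto the tangent space [11, 12]. The amplification factor of that projection multiplies the modeling error at every step. The same question therefore arises here, with less information available for choosing the indices.

### 1.3 Contributions

We determine the order of what the oversampled block achieves in the maximum norm.

1. With repeated indices allowed, the optimal worst-case factor of CUR-CR-OS is $\Theta\big(r+r^2/(m+1)\big)$ (Theorems 6 and 8). For $m\le r$ this is the order of (2), with $m^2$ additional entries in place of $m(n_1+n_2)$.
2. For $m=4r$ the factor is at most $20r+1$ (Theorem 5). With distinct indices it is at least $r^{3/2}/2$ for every $m$ (Proposition 9). In the worst case, a small weighted block therefore beats the Frobenius-optimal core $C^\dagger AR^\dagger$.
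3. In the small-step limit of time integration, a block of side $4r$ gives the factor $O(r^{3/2})$ (Theorem 7). No deterministic method with polynomially many extra entries improves on this by more than $O(\sqrt{\log r})$ (Theorem 10).

Like (1) and (2), the upper bounds in items 1 and 2 assert that good indices exist. We construct the indices from a low-rank approximant of $A$. The selection in item 3 uses only the previous solution.

Section 2 presents the index selection and the error analysis. Section 3 gives the extremal examples, and Section 4 concludes.

## 2. Methodology

### 2.1 Preliminaries

A *list* is a finite sequence of indices in which repetitions are allowed. Submatrices indexed by a list repeat rows or columns accordingly, and sums over a list count multiplicities. We write $\|B\|_{\rm row}$ for the largest Euclidean norm of a row of $B$, so that $\|BD^{\mathrm T}\|_{\max}\le\|B\|_{\rm row}\|D\|_{\rm row}$. The largest modulus of a $k\times k$ minor of $B$ is $V_k(B)$, with $V_0=1$. The $d$th singular value is $\sigma_d(B)$, taken to be zero beyond the rank. Constants in $\lesssim$ are absolute.

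We use three standard facts.

**(F1)** Let $W=L(\mathbf p,\mathbf s)$ be a nonsingular $k\times k$ submatrix of maximal volume in $L$, and put

$$X=L(:,\mathbf s)W^{-1},\qquad Y=W^{-1}L(\mathbf p,:),\qquad \Gamma=L-XWY.\tag{3}$$

By Cramer's rule, every minor of $X$ and of $Y$ has modulus at most 1. The Schur complement $\Gamma$ vanishes on rows $\mathbf p$ and on columns $\mathbf s$. It has rank $\operatorname{rank}L-k$ and satisfies $\|\Gamma\|_{\max}\le V_{k+1}(L)/V_k(L)$; see [3, 4].

**(F2)** A matrix $\Gamma$ of rank at most $h$ factors as $\sqrt h\,\|\Gamma\|_{\max}\,\Gamma_1\Gamma_2^{\mathrm T}$ with $\|\Gamma_1\|_{\rm row},\|\Gamma_2\|_{\rm row}\le1$. This is a consequence of John's theorem [13].

**(F3)** If $B\in\mathbb R^{a\times b}$ and $V_d(B)\le\beta^d$, then $\sigma_d(B)\le \mathrm e\beta\sqrt{ab}/d$. Indeed, $\sigma_d^{2d}$ is at most the sum of the squared $d\times d$ minors, and $\binom ad\le(\mathrm ea/d)^d$.

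### 2.2 Problem setup

Let $\mathbf p$ and $\mathbf s$ each contain at most $r$ distinct indices. Let $Q_c$ and $Q_r$ be orthonormal bases of the ranges of $C$ and $R^{\mathrm T}$. Let $\bar{\mathbf p}$ and $\bar{\mathbf s}$ be lists containing $\mathbf p$ and $\mathbf s$, such that $Q_c(\bar{\mathbf p},:)$ and $Q_r(\bar{\mathbf s},:)$ have full column rank. The approximation of [1] is

$$\hat A=Q_c\,Q_c(\bar{\mathbf p},:)^\dagger\,A(\bar{\mathbf p},\bar{\mathbf s})\,\big(Q_r(\bar{\mathbf s},:)^\dagger\big)^{\mathrm T}Q_r^{\mathrm T}=\mathcal PA\mathcal S.\tag{4}$$

Here $\mathcal P$ and $\mathcal S$ are the least-squares projectors on the two lists, so $\mathcal PC=C$ and $R\mathcal S=R$. Empty index sets give $\hat A=0$.

Let $m_r$ and $m_c$ count the distinct indices of $\bar{\mathbf p}$ and $\bar{\mathbf s}$ outside $\mathbf p$ and $\mathbf s$. Then (4) reads $C$, $R$ and $m_rm_c$ further entries. The indices in [1] are distinct. Repeating an index only changes its weight in the fit.

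**Definition (Optimal error factor).** Let

$$\kappa(r,m)=\sup_{\operatorname{rank}A>r}\ \inf\ \frac{\|A-\hat A\|_{\max}}{\delta_r(A)},$$

where the infimum is over all selections with $m_r,m_c\le m$, and the supremum is over matrices of all sizes.

In Sections 2.3–2.5, $L$ is a best rank-$r$ approximant of $A$ and $N=A-L$. We scale so that $\|N\|_{\max}=\delta_r(A)=1$. Optimality of $L$ is not otherwise used.

### 2.3 Residual-driven oversampling

A good block must keep both the leverages and certain residuals small. We obtain both from one exchange principle. The exchange step and the averaging over deletions come from optimal design and subset selection [14, 15, 16]. The idea that weighted least squares can imitate uniform approximation goes back to Lawson [17]. The feature needed here is a potential that rewards large residuals.

Let $Q$ have orthonormal columns, and let $F$ be a data matrix with the same number of rows. Call a list $\mathbf t$ *regular* if $G_{\mathbf t}=Q(\mathbf t,:)^{\mathrm T}Q(\mathbf t,:)$ is invertible. For such a list, let $\mathcal P_{\mathbf t}F=Q\,Q(\mathbf t,:)^\dagger F(\mathbf t,:)$ and define

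$$\ell_{\mathbf t}(i)=Q(i,:)G_{\mathbf t}^{-1}Q(i,:)^{\mathrm T},\qquad \varrho_{\mathbf t}(i)=\|(F-\mathcal P_{\mathbf t}F)(i,:)\|_2,$$

$$\Phi(\mathbf t)=\log\det G_{\mathbf t}+\sum_{i\in\mathbf t}\varrho_{\mathbf t}(i)^2 .$$

**Lemma 1.** *Fix a list $\mathbf p_0$ and an integer $M\ge1$. Assume the following.*

*(i) Some list $\mathbf u$ of length $M$ makes $\mathbf t=[\mathbf p_0,\mathbf u]$ regular, and every such list satisfies $\sum_{i\in\mathbf u}\ell_{\mathbf t}(i)\le M/4$.*

*(ii) $\|F([\mathbf p_0,\mathbf u],:)\|_F^2\le M/4$ for every list $\mathbf u$ of length $M+1$.*

*Let $\bar{\mathbf p}=[\mathbf p_0,\mathbf u]$ be regular, with $\mathbf u$ of length $M$. Suppose that no replacement of one entry of $\mathbf u$ gives a regular list with larger $\Phi$. Then*

$$\|Q\,Q(\bar{\mathbf p},:)^\dagger\|_{\rm row}\le1,\qquad \|F-\mathcal P_{\bar{\mathbf p}}F\|_{\rm row}^2\le\log2 .$$

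*Proof.* Fix any row $i$, possibly one already in the list, and let $\mathbf t=[\bar{\mathbf p},i]$. The rank-one update formulas for least squares give

$$\Phi(\mathbf t)-\Phi(\bar{\mathbf p})=\log\big(1+\ell_{\bar{\mathbf p}}(i)\big)+\frac{\varrho_{\bar{\mathbf p}}(i)^2}{1+\ell_{\bar{\mathbf p}}(i)}.\tag{5}$$

Appending a row does not increase leverages, and the residual sum of squares on $\mathbf t$ is at most $\|F(\mathbf t,:)\|_F^2$. By (i) and (ii), some $j\in\mathbf u$ therefore has $\ell+\varrho^2\le1/2$, where $\ell=\ell_{\mathbf t}(j)$ and $\varrho=\varrho_{\mathbf t}(j)$.

Deleting this entry from $\mathbf t$ leaves a regular list and lowers $\Phi$ by

$$-\log(1-\ell)+\frac{\varrho^2}{1-\ell}\le-\log(1-\ell-\varrho^2)\le\log 2.$$

The resulting list arises from $\bar{\mathbf p}$ by one replacement, so (5) is at most $\log2$. Hence $z=1+\ell_{\bar{\mathbf p}}(i)$ lies in $[1,2]$, and $\varrho_{\bar{\mathbf p}}(i)^2\le z\log(2/z)\le\log2$. Finally, $\ell_{\bar{\mathbf p}}(i)$ is the squared norm of row $i$ of $Q\,Q(\bar{\mathbf p},:)^\dagger$. ∎

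There are finitely many lists, so repeated improving replacements always reach such a $\bar{\mathbf p}$.

### 2.4 Selection of the cross

Hypothesis (i) is automatic for $M=4r$, because the leverages of a list sum to at most $r$. For shorter lists, the rows $\mathbf p$ must already resolve most of the range of $C$. We ensure this by selecting the size of the cross together with its position.

Fix an integer $1\le\mu\le r$ and put $x=r^2\mu^{-3/2}$. Let $k\in\{0,\dots,r\}$ maximize $V_k(L)x^{-k}$. Let $W=L(\mathbf p,\mathbf s)$ have maximal volume among $k\times k$ submatrices, and define $X,Y,\Gamma$ by (3). The matrix $W$ is nonsingular because $V_k(L)\ge x^k$.

**Lemma 2.** *We have $\|\Gamma\|_{\max}\le x$, and $\sigma_d(W^{-1})\le \mathrm er/(dx)$ for all $d\ge1$. If $k\le r-3\mu$, then $A$ has a cross approximation from fewer than $r$ rows and columns with error at most $\mathrm ex$.*

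*Proof.* If $k=r$, then $\Gamma=0$. Otherwise (F1) and the choice of $k$ give $\|\Gamma\|_{\max}\le x$. By Jacobi's identity for minors of an inverse, $V_d(W^{-1})\le V_{k-d}(L)/V_k(L)\le x^{-d}$ for $d\le k$. Now (F3) gives the second claim.

For the last claim, we first show that for $l\le r$,

$$V_l(A)x^{-l}\le \mathrm e^{3\mu/2}\max_{j\le l}V_j(L)x^{-j},\tag{6}$$

and likewise with $A$ and $L$ exchanged.

Expand an $l\times l$ minor of $L+N$ into products of a $j\times j$ minor of $N$ and the complementary minor of $L$. There are $\binom lj^2$ products for each $j$. The squares of these minors of $N$ sum to the $j$th elementary symmetric function of the squared singular values of an $l\times l$ submatrix of $N$. This sum is at most $r^{2j}/j!$. By the Cauchy–Schwarz inequality,

$$V_l(A)\le\sum_{j=0}^l\binom lj\frac{r^j}{\sqrt{j!}}\,V_{l-j}(L)\le\sum_{j=0}^l\Big(\frac{\mu^j}{j!}\Big)^{3/2}x^jV_{l-j}(L).$$

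Since $\sum_j(\mu^j/j!)^{3/2}\le \mathrm e^{3\mu/2}$, this proves (6). The exchanged version has the same proof.

Applying both versions gives some $l\le k$ with $V_l(A)>0$ and

$$V_r(A)x^{-r}\le \mathrm e^{3\mu/2}V_k(L)x^{-k}\le \mathrm e^{3\mu}V_l(A)x^{-l}.$$

If $k\le r-3\mu$, then $r-l\ge3\mu$, and so $V_r(A)\le(\mathrm ex)^{r-l}V_l(A)$. Some $j$ with $l\le j<r$ therefore has $V_j(A)>0$ and $V_{j+1}(A)\le \mathrm ex\,V_j(A)$. Apply (F1) to $A$ with size $j$. ∎

Now set

$$\omega=\lceil r/\mu\rceil,\qquad d=3000\mu,\qquad M=24d,$$

and let $\mathbf p_0$ consist of $\omega$ copies of $\mathbf p$. We have not optimized the constants.

**Lemma 3.** *If $k\ge1$, then $Q=Q_c$, $\mathbf p_0$ and $M$ satisfy hypothesis (i) of Lemma 1.*

*Proof.* Let $\mathbf u$ be any list of length $M$, and let $\mathbf t=[\mathbf p_0,\mathbf u]$. Its length is at most $\omega r+M\le72001\,\omega r$. We have

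$$C(\mathbf t,:)W^{-1}=X(\mathbf t,:)+Z,\qquad Z=N(\mathbf t,\mathbf s)W^{-1}.$$

By (F1) and (F3),

$$\sigma_d\big(X(\mathbf u,:)\big)\le \frac{\mathrm e\sqrt{Mr}}{d}=\mathrm e\sqrt{\frac{24}{3000}}\sqrt{\frac r\mu}\le\frac{\sqrt\omega}{4}.$$

By Weyl's product inequality, the bound $\sigma_d\le\|\cdot\|_F/\sqrt d$, and Lemma 2,

$$\sigma_{2d}(Z)\le\sqrt{\frac{72001\,\omega r^2}{d}}\cdot\frac{\mathrm er}{dx}=\frac{\mathrm e\sqrt{72001}}{3000^{3/2}}\sqrt\omega\le\frac{\sqrt\omega}{20}.$$

So there is a subspace of $\mathbb R^k$ of codimension at most $3d$ on which

$$\|X(\mathbf u,:)y\|_2\le\tfrac14\sqrt\omega\,\|y\|_2,\qquad \|Zy\|_2\le\tfrac1{20}\sqrt\omega\,\|y\|_2.$$

Since $X(\mathbf p,:)=I$, we also have $\|X(\mathbf t,:)y\|_2\ge\sqrt\omega\|y\|_2$. For $y$ in this subspace, let $v=C(\mathbf t,:)W^{-1}y$, and let $v_{\mathbf u}$ denote its last $M$ coordinates. Then

$$\|v\|_2\ge0.95\sqrt\omega\,\|y\|_2,\qquad \|v_{\mathbf u}\|_2\le0.3\sqrt\omega\,\|y\|_2.\tag{7}$$

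First take $\mathbf u$ to consist of copies of an index in $\mathbf p$. Then (7) shows that $\operatorname{rank}A(\mathbf p,\mathbf s)\ge k-3d$. Appending at most $3d\le M$ suitable rows to $\mathbf p_0$ thus gives a regular list, which we may pad to the required length.

Next let $\mathbf t$ be regular, and let $B$ be an orthonormal basis of the range of $C(\mathbf t,:)$. The leverages along $\mathbf t$ are the squared row norms of $B$. The last $M$ rows of $B$ form a matrix with at most $M$ nonzero singular values, all at most 1. By (7), at most $3d$ of them exceed $0.3/0.95<8^{-1/2}$. Hence $\sum_{i\in\mathbf u}\ell_{\mathbf t}(i)\le3d+M/8=M/4$. ∎

### 2.5 Error analysis

The next identity separates the choice of rows from the choice of columns. No inverse of $W$ multiplies the perturbation $N$ on both sides, so no spectral gap is needed.

**Lemma 4.** *Let $A=L+N$, let $W=L(\mathbf p,\mathbf s)$ be nonsingular, and define $X,Y,\Gamma$ by (3). Then*

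$$A-\hat A=-(I-\mathcal P)N(:,\mathbf s)\,Y-\mathcal PX\,N(\mathbf p,:)(I-\mathcal S)+(\Gamma-\mathcal P\Gamma\mathcal S)+(N-\mathcal PN\mathcal S).\tag{8}$$

*If both lists satisfy the first conclusion of Lemma 1 and have length at most $T$, then $\|\mathcal PN\mathcal S\|_{\max}\le T\|N\|_{\max}$.*

*Proof.* Write $A=XWY+\Gamma+N$ and

$$XWY-\mathcal PXWY\mathcal S=(I-\mathcal P)XW\,Y+\mathcal PX\,WY(I-\mathcal S).$$

Substitute $XW=C-N(:,\mathbf s)$ and $WY=R-N(\mathbf p,:)$. Since $\mathcal PC=C$ and $R\mathcal S=R$, this gives (8).

Each entry of $\mathcal PN\mathcal S$ has the form $a^{\mathrm T}N(\bar{\mathbf p},\bar{\mathbf s})b$ with $\|a\|_2,\|b\|_2\le1$. It is therefore bounded by $\|N(\bar{\mathbf p},\bar{\mathbf s})\|_F\le T\|N\|_{\max}$. ∎

We first treat blocks of side proportional to $r$, where Section 2.4 is not needed.

**Theorem 5.** *For every $r\ge1$, we have $\kappa(r,4r)\le20r+1$.*

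*Proof.* If $L=0$, take $\hat A=0$. Otherwise take a maximal-volume submatrix of $L$ of size $\operatorname{rank}L$. Then $\Gamma=0$ and $\|X\|_{\rm row},\|Y^{\mathrm T}\|_{\rm row}\le\sqrt r$.

Apply Lemma 1 with $Q=Q_c$, $\mathbf p_0=\mathbf p$, $M=4r$ and

$$F=(10r+2)^{-1/2}\,[\,N(:,\mathbf s),\ X\,].$$

Hypothesis (i) is automatic. Hypothesis (ii) holds because $(5r+1)\cdot2r/(10r+2)=r$. The matrices $(I-\mathcal P)N(:,\mathbf s)$ and $(I-\mathcal P)X$ thus have row norms at most $\sqrt{(10r+2)\log2}\le2.9\sqrt r$. In particular, $\|\mathcal PX\|_{\rm row}\le3.9\sqrt r$.

Choose $\bar{\mathbf s}$ in the same way for $A^{\mathrm T}$. Lemma 4 then gives

$$\|A-\hat A\|_{\max}\le2.9r+3.9\cdot2.9\,r+1+5r\le20r+1.\qquad∎$$

**Theorem 6.** *For all $r\ge1$ and $m\ge0$,*

$$\kappa(r,m)\lesssim r+\frac{r^2}{m+1}.$$

*Proof.* For $m<72000$, use (1). Otherwise put $\mu=\min\{r,\lfloor m/72000\rfloor\}$, so that $M\le m$. It suffices to obtain an error $\lesssim r^2/\mu$.

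Choose $k,\mathbf p,\mathbf s$ as in Section 2.4. If $k\le r-3\mu$, Lemma 2 gives the result without oversampling. If $k=0$, then $\hat A=0$ has error at most $1+x$. We may therefore assume $k\ge1$ and $\operatorname{rank}\Gamma\le3\mu$.

By (F2) and Lemma 2,

$$\Gamma=\gamma\,\Gamma_1\Gamma_2^{\mathrm T},\qquad \gamma\le\sqrt{3\mu}\,x=\sqrt3\,r^2/\mu,\qquad \|\Gamma_1\|_{\rm row},\|\Gamma_2\|_{\rm row}\le1 .$$

Since $\Gamma$ vanishes on the cross, we may take $\Gamma_1(\mathbf p,:)=0$ and $\Gamma_2(\mathbf s,:)=0$. Let $X_0$ be $X$ with its rows $\mathbf p$ set to zero, and put

$$F=\tfrac14\,\big[\,\mu r^{-3/2}N(:,\mathbf s),\ \ r^{-1/2}X_0,\ \ \Gamma_1\,\big].$$

Every row of $4F$ has squared norm at most 3, and the rows indexed by $\mathbf p$ have squared norm at most $\mu^2/r^2$. For any list $\mathbf u$ of length $M+1$,

$$16\,\|F([\mathbf p_0,\mathbf u],:)\|_F^2\le\omega r\,\frac{\mu^2}{r^2}+3(M+1)\le2\mu+3M+3\le4M .$$

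This is hypothesis (ii), and Lemma 3 supplies hypothesis (i). Lemma 1 yields a list $\bar{\mathbf p}$ with $m_r\le M$ and

$$\|(I-\mathcal P)N(:,\mathbf s)\|_{\rm row}\le\frac{4r^{3/2}}\mu,\qquad \|\mathcal PX_0\|_{\rm row}\le5\sqrt r,\qquad \|\mathcal P\Gamma_1\|_{\rm row}\le5 .$$

The columns of $(X-X_0)(\bar{\mathbf p},:)$ are disjointly supported vectors of zeros and ones, each with at most $\omega+M$ ones. The first conclusion of Lemma 1 gives $\|\mathcal P(X-X_0)\|_{\rm row}\le\sqrt{\omega+M}$. Hence $\|\mathcal PX\|_{\rm row}\lesssim\sqrt r$.

Choose $\bar{\mathbf s}$ in the same way for $A^{\mathrm T}$. The four terms of (8) are then bounded in the maximum norm by

$$\frac{4r^{3/2}}\mu\cdot\sqrt r,\qquad \|\mathcal PX\|_{\rm row}\cdot\frac{4r^{3/2}}\mu,\qquad 26\gamma,\qquad 1+\omega r+M,$$

respectively. Each is $\lesssim r^2/\mu$. ∎

Two features of these bounds deserve comment. First, neither involves the dimensions or the singular values of $A$. Since $\delta_r\le \mathrm e(r+1)h_r$ (see [4]), Theorem 5 is never worse than a constant multiple of the bound $(r+1)^2h_r$ for the plain cross.

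Second, the selection in Theorem 5 consults only $L$ and the entries of $C$ and $R$. It needs only $\|X\|_{\max},\|Y\|_{\max}\le1$, so a locally maximal volume suffices there.

### 2.6 Oversampling for time integration

Let $L_0$ be the current rank-$r$ solution and $H$ the value of the right-hand side. An Euler step of the integrator in [1] applies (4) to $A_h=L_0+hH$, giving $\hat A_h$. The tangent space $\mathcal T$ at $L_0$ consists of the sums of a matrix with columns in the column space of $L_0$ and a matrix with rows in its row space. The modeling error is

$$\varepsilon(H)=\min_{T\in\mathcal T}\|H-T\|_{\max}.$$

**Theorem 7.** *There are indices with $m_r,m_c\le4r$, depending only on $L_0$, such that for every $H$,*

$$\lim_{h\to0^+}\frac{\|A_h-\hat A_h\|_{\max}}{h}\le\big(2\sqrt5\,r^{3/2}+7r+1\big)\,\varepsilon(H).$$

*Proof.* Let $(\mathbf p,\mathbf s)$ give a maximal-volume $r\times r$ submatrix of $L_0$. Apply Lemma 1 with $F=0$ and $M=4r$ to the column space and the row space of $L_0$. Call the resulting projectors $\mathcal P_0$ and $\mathcal S_0$. By the Cauchy–Schwarz inequality, the rows of $\mathcal P_0$ and the columns of $\mathcal S_0$ have $\ell_1$ norm at most $\sqrt{5r}$. Projections of this size in the uniform norm are known; see [18].

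Write $H=T+N$ with $T\in\mathcal T$ and $\|N\|_{\max}=\varepsilon(H)$. There are rank-$r$ matrices $L_h=L_0+hT+O(h^2)$, so $A_h=L_h+hN+O(h^2)$. Apply (8) with $L=L_h$, for which $\Gamma=0$.

As $h\to0$, the projectors tend to $\mathcal P_0,\mathcal S_0$, and the factors in (3) tend to the factors $X,Y$ of $L_0$. Since $\mathcal P_0X=X$,

$$\frac{A_h-\hat A_h}{h}\to-(I-\mathcal P_0)N(:,\mathbf s)Y-XN(\mathbf p,:)(I-\mathcal S_0)+N-\mathcal P_0N\mathcal S_0 .$$

The entries of $N(:,\mathbf s)Y$ and $XN(\mathbf p,:)$ are at most $r\varepsilon(H)$ in modulus. The limit is therefore bounded by $\big(2r(1+\sqrt{5r})+1+5r\big)\varepsilon(H)$. ∎

Without oversampling, the same limit is $(I-\mathcal P_0)N(I-\mathcal S_0)$, and the factor is $(r+1)^2$. That value is attained when $L_0$ is $(r+1)\times(r+1)$ with zero row and column sums and $H=\mathbf 1\mathbf 1^{\mathrm T}$. Theorem 7 concerns this limit only; we claim no uniformity in $h$ for small singular values of $L_0$.

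## 3. Demonstration Cases

The examples below are analytic. The first three use matrices of the form $\tau L+\mathbf 1\mathbf 1^{\mathrm T}$ with $\tau\to\infty$.

### 3.1 Small Blocks

**Theorem 8.** *For all $r\ge1$ and $m\ge0$,*

$$\kappa(r,m)\ge(r+1)\Big(1+\Big\lfloor\frac r{m+3}\Big\rfloor\Big)\ge\frac16\Big(r+\frac{r^2}{m+1}\Big).$$

*This remains true if $m_c$ is unrestricted.*

*Proof.* Put $b=1+\lfloor r/(m+3)\rfloor$. Partition $r+m+3$ rows into $m+3$ groups, each of size at least $b$. The vectors that sum to zero on every group form a space of dimension $r$. Let the columns of $B$ be a basis of this space, with each basis vector supported in one group.

Let $D\in\mathbb R^{(r+1)\times r}$ have columns $e_t-e_{t+1}$, and define

$$L=BD^\dagger,\qquad A=\tau L+\mathbf 1\mathbf 1^{\mathrm T}.$$

Then $\ker L=\operatorname{span}\mathbf 1$ and $AD=\tau B$. The rows of $A$ in a group $g$ sum to $|g|\mathbf 1^{\mathrm T}$. It follows that $\operatorname{rank}A=r+1$ and $0<\delta_r(A)\le1$.

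Consider a selection with $m_r\le m$ and error at most $b(r+1)$. We show that its error is at least $b(r+1)-O(1/\tau)$, uniformly over such selections.

*Step 1: the shape of the cross.* Suppose that $\operatorname{rank}\hat A<r$, or that $\mathbf p$ contains a whole group. In the second case, $\ker R$ is nontrivial and orthogonal to $\mathbf 1$. In either case, $\hat Az=0$ for a unit vector $z\perp\mathbf 1$. Then $\|(A-\hat A)z\|_2\ge\tau\sigma_r(L)$, which is impossible for large $\tau$. Therefore $\mathbf s$ omits exactly one column $j$, and $\mathbf p$ omits exactly one row from each group.

*Step 2: the error in column $j$.* This column of $A-\hat A$ equals $Aw$ for some $w$ with $w_j=1$, because $\hat Ae_j$ lies in the range of $C$. Its sum over a group $g$ is $|g|\,\mathbf 1^{\mathrm T}w$. Thus $|\mathbf 1^{\mathrm T}w|\le b(r+1)$, and so $Lw=O(1/\tau)$. Since $w_j=1$, we obtain $w=\mathbf 1+O(1/\tau)$. The sum over $g$ is therefore $|g|(r+1)+O(1/\tau)$.

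*Step 3: this sum sits in one entry.* Since $AD=\tau B$, column $t$ of $B$ lies in the range of $C$ whenever $t\notin\{j-1,j\}$. The two exceptions affect at most two groups. At most $m$ groups have their omitted row in $\bar{\mathbf p}$. Choose a group $g$ of neither kind, and let $i$ be its omitted row.

For every other $a\in g$, the vector $e_a-e_i$ lies in the range of $C$. Its restriction to $\bar{\mathbf p}$ is supported on the copies of $a$. The normal equations then force every least-squares residual to vanish at $a$. As $a\in\mathbf p$, we get

$$\hat A(a,:)=A(a,:)\mathcal S=A(a,:).$$

The whole sum from Step 2 therefore lies in entry $(i,j)$. Letting $\tau\to\infty$ proves the first inequality. The second follows from $1+\lfloor y\rfloor\ge(1+y)/2$ and $m+3\le3(m+1)$. ∎

Theorems 6 and 8 give $\kappa(r,m)=\Theta\big(r+r^2/(m+1)\big)$. By transposition, the order for a rectangular block is governed by $\min(m_r,m_c)$. For a given number of extra entries, a square block is thus optimal up to a constant.

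### 3.2 Distinct Indices

**Proposition 9.** *For every $r\ge1$, there is an $(r+1)\times(r+1)$ matrix $A$ with $0<\delta_r(A)\le1$ on which every selection without repeated indices has error at least $r^{3/2}/2$.*

*Proof.* Let $w=(\sqrt r,1,\dots,1)^{\mathrm T}$. Choose $L$ of rank $r$ with $w^{\mathrm T}L=0$ and $L\mathbf 1=0$, and put $A=\tau L+\mathbf 1\mathbf 1^{\mathrm T}$. As $\tau\to\infty$,

$$A^{-1}\to\mathbf 1w^{\mathrm T}/\beta,\qquad \beta=(r+\sqrt r)(r+1).$$

Using fewer than $r$ rows or columns gives an unbounded error. So suppose that $\mathbf p$ omits row $i$ and $\mathbf s$ omits column $j$.

If $\bar{\mathbf p}=\mathbf p$ or $\bar{\mathbf s}=\mathbf s$, then (4) is the plain cross. Its error is $1/|(A^{-1})_{ji}|$, which tends to $\beta/w_i\ge\sqrt r(r+1)$.

Otherwise both projectors are orthogonal. Let $u^{\mathrm T}$ be row $j$ of $A^{-1}$, and let $v$ be column $i$. Then $\mathcal P=I-uu^{\mathrm T}/\|u\|_2^2$ and $\mathcal S=I-vv^{\mathrm T}/\|v\|_2^2$, so

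$$A-\hat A=\frac{ue_j^{\mathrm T}}{\|u\|_2^2}+\frac{\mathcal Pe_iv^{\mathrm T}}{\|v\|_2^2}.$$

In entry $(1,j)$, the first term tends to $\beta/(2\sqrt r)$ and the second to $\pm\beta/\big(2\sqrt r(r+1)\big)$. The limit of their sum is at least $(r^{3/2}+r)/2$. There are finitely many selections, so one large $\tau$ works for all of them. ∎

The second case of the proof is the Frobenius-optimal approximation $CC^\dagger AR^\dagger R$. The weights in Theorem 5 are therefore essential.

### 3.3 The Maximal-Volume Cross of the Target Matrix

Our construction maximizes volumes in $L$. Maximizing them in $A$ would not work.

Let $L_1$ be $r\times r$, of rank $r-1$, with zero row and column sums. Put $A_1=\tau L_1+\mathbf 1\mathbf 1^{\mathrm T}$ and $A=\operatorname{diag}(A_1,r^2/2)$, so that $\delta_r(A)\le1$. Since $A_1^{-1}\to\mathbf 1\mathbf 1^{\mathrm T}/r^2$, every nonzero $r\times r$ minor of $A$ other than $\det A_1$ has modulus $(\frac12+o(1))|\det A_1|$.

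The maximal-volume cross therefore omits the last row and column. Every matrix $CZR$ built on it vanishes in the last entry and has error at least $r^2/2$, whatever the core $Z$.

### 3.4 Limits for Time Integration

We use Spencer's theorem [19]. There is an absolute constant $K_0$ such that, for any $\nu\ge r$ vectors $y\in\{\pm1\}^r$, some $a\in\{\pm1\}^r$ satisfies

$$|a^{\mathrm T}y|\le\beta:=K_0\sqrt{r\log(2\nu/r)}$$

for all of them.

**Theorem 10.** *Let $\nu\ge r$ and suppose $\beta<r$. There is a rank-$r$ matrix $L_0$ with the following property. Consider any deterministic procedure that knows $L_0$, reads entries of $H$ adaptively, and outputs a matrix $\hat H$. Suppose that it reads at most $r$ complete rows, and that all other entries it reads lie in at most $\nu$ columns. Then some $H$ with $\varepsilon(H)\le1$ satisfies*

$$\|H-\hat H\|_{\max}\ge r(r+1)/\beta .$$

*Proof.* Let $L_0$ have $r+1$ rows, and index its columns by $y\in\{\pm1\}^r$. Take its column space to be $\mathbf 1^\perp$ and its row space to be the linear functions of $y$.

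Run the procedure on $H=0$. Let $i$ be a row that is not among the complete rows read, and let $J$ be the set of at most $\nu$ columns. Choose $a$ by Spencer's theorem for $J$, and put $v(y)=a^{\mathrm T}y/\beta$. Let $g$ equal $v$ on $J$ and zero elsewhere, so that $|g|\le1$. Define

$$H=(r+1)\,e_i(v-g)^{\mathrm T}=(r+1)\,e_iv^{\mathrm T}-\big((r+1)e_i-\mathbf 1\big)g^{\mathrm T}-\mathbf 1g^{\mathrm T}.$$

The first two terms on the right are tangent, so $\varepsilon(\pm H)\le1$. Both $H$ and $-H$ vanish at every entry read, so they produce the same output.

Finally, $v(a)=r/\beta>1$, so $a\notin J$ and $H(i,a)=r(r+1)/\beta$. The output misses one of $\pm H$ by at least this amount. ∎

The scheme of Theorem 7 has $\nu=5r$, so its order $r^{3/2}$ is optimal for blocks of side $O(r)$. A cross together with $q$ arbitrary further entries has $\nu=r+q$. If $q$ is polynomial in $r$, the factor is still $\Omega(r^{3/2}/\sqrt{\log r})$.

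## 4. Conclusions

Oversampling only the intersection of a cross improves the entrywise quasi-optimality factor from order $r^2$ to order $r+r^2/(m+1)$, and no choice of indices and weights in formula (4) does better. The improvement is independent of the mesh and costs $m^2$ entries. It relies on repeated indices, on a cross adapted to a low-rank approximant, and on a selection rule that accounts for residuals as well as conditioning. When only the previous time step is available, the optimal order for a block of side $O(r)$ is $r^{3/2}$.

Two questions remain open. We have not determined the exact order for distinct indices, which lies between $r^{3/2}$ and $r^2$. We also do not know whether the indices of Theorem 6 can be found in polynomial time without a good approximant $L$.
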